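# ON THE LENGTH OF THE ITERATION SEQUENCE OF PATH FOLLOWING ALGORITHMS FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

The total distance travelled by the iterates of the generic infeasible path following algorithm of Bonnans and Potra is bounded from above and from below, each variable being measured in units of its starting value. Suppose that a monotone problem with $n$ complementary pairs is solvable, and that every step starts in a small neighborhood of the path or uses little centering. Then the distance is at most $2^n$ times a polynomial in $n$, the width of the neighborhood and the relative size of a solution. Neither strict complementarity nor a rate of convergence is assumed. The base 2 cannot be lowered. For each fixed width and each $n\ge6$, a problem and a feasible starting point are given from which every run that drives the gap to zero travels a distance $\Omega(2^n/n)$. For sufficiently wide neighborhoods this happens even though the neighborhood contains a curve of length at most $4n^2$ from the starting point to a solution.

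**1. Introduction.** This paper concerns the distance travelled by the iterates of interior point methods for the horizontal linear complementarity problem (HLCP)

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0. \tag{1.1}$$

The data are $b\in\mathbb R^n$ and $Q,R\in\mathbb R^{n\times n}$, and the problem is always assumed to be monotone:

$$Qu+Rv=0\quad\Longrightarrow\quad u^Tv\ge0. \tag{1.2}$$

Bonnans and Potra (1997) studied a generic algorithm that takes Newton steps, with steplengths $\theta_k$ and centering parameters $\gamma_k$, in a neighborhood $\nu\tau e\le xs\le\nu^{-1}\tau e$ of an infeasible central path. Their Theorem 4.13 shows that the iterates $z^k=(x^k,s^k)$ converge if a strictly complementary solution exists, the path parameter $\tau_k$ tends to zero R-linearly, and either the iterates eventually lie in a small neighborhood or $\theta_k\gamma_k\to0$. The constants in the proof depend on the data, so the theorem does not say how far the iterates may wander before they settle. We determine how much can be said about this, in terms of the *length*

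$$\Lambda=\sum_k\left\|\frac{z^{k+1}-z^k}{z^0}\right\|. \tag{1.3}$$

In §2 we define the sequences under study and prove some local estimates. In §3 we cut the infeasible central path into pieces on which the slowly varying variables almost decouple from the others. In §4 we deduce that, if (1.1) has a solution $(x^*,s^*)$ and all steps satisfy the centering condition (2.2), then

$$\Lambda\le\left(\frac{2n(1+\zeta)}{\nu}\right)^{c}2^n,\qquad \zeta=\frac{(x^0)^Ts^*+(s^0)^Tx^*}{n\tau_0}, \tag{1.4}$$

where $c$ is an absolute constant. Either alternative of Bonnans and Potra implies (2.2) for large $k$. Their convergence statement therefore holds without strict complementarity and without any assumption on $\{\tau_k\}$.

In §5 we show that (1.4) is optimal up to the polynomial factor. For $n\ge6$ we construct a problem on which every run of the generic algorithm from a feasible point with $\tau_0=1$, such that $\tau_k\to0$, satisfies

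$$\Lambda\ge\frac{\nu^{14}}{8000}\,\frac{2^n}{n}.$$

In particular, the worst case length for the largest step algorithm with feasible starting points is $2^{n+O(\log n)}$. Both bounds depend on the Newton equations. An arbitrary sequence in the neighborhood can have infinite length, and for $\nu\le1/2$ the neighborhood in our example contains a curve of length at most $4n^2$ that leads to a solution.

Convergence of the iterates was studied by Tapia, Zhang and Ye (1995) and Gonzaga and Tapia (1997) for linear programming, and by Bonnans and Gonzaga (1996) for feasible algorithms for (1.1). Potra (2001) proved Q-superlinear convergence of the iterates of several particular methods. For problems without strict complementarity, Monteiro and Wright (1994) analyzed the rate of the gap, while Monteiro and Tsuchiya (1996) and Stoer and Wechs (1998) analyzed the continuous paths. These results are asymptotic, and we know of no earlier bound on the length of the iteration sequence that is uniform in $Q$, $R$ and $b$. The exponential lower bounds of Allamigeon, Benchimol, Gaubert and Joswig (2018), Allamigeon, Gaubert and Vandame (2022) and Kaul and Végh (2026) concern curvature or the number of steps. They do not bound (1.3) from below, since the steps they count may be extremely short.

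We use several ideas from this literature. Bézout's theorem was applied to central paths by Dedieu, Malajovich and Shub (2005). The decomposition in §3 is related to those of Vavasis and Ye (1996) and of Allamigeon, Dadush, Loho, Natura and Végh (2022) for linear programming. The descent argument in Lemma 4.2 is a perturbed form of the shifted barrier argument of Bonnans and Potra. Repeated folding on a logarithmic scale is the mechanism of Allamigeon et al. (2018), written as an explicit recursion by Kaul and Végh (2026). One doubling per complementary pair already occurs in the examples of Murty (1978) for pivoting methods.

**Conventions.** Products, quotients and inequalities of vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. We write $z=(x,s)\in\mathbb R^{2n}$. The index complementary to $j\in\{1,\dots,2n\}$ is $j'=j\pm n$, and

$$\langle y,z\rangle=\sum_{j=1}^{2n}y_jz_{j'},\qquad W=\{(u,v):Qu+Rv=0\}.$$

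Thus $\langle z,z\rangle=2x^Ts$, and (1.2) says that this symmetric form is positive semidefinite on $W$. Since $W$ contains no nonzero vector $(u,-u)$, its dimension is $n$. When a single step is discussed we drop the index $k$, mark the new point by a superscript $+$, and denote increments by $\Delta$.

In §§2–4 we fix a solution $z^*$ of (1.1), define $\zeta$ by (1.4), and put $M=2n(1+\zeta)/\nu$. We write $f\lesssim g$ if $f\le M^cg$ for an absolute constant $c$, and $f\approx g$ if $f\lesssim g\lesssim f$. The symbol $O^*(g)$ denotes a quantity of norm $\lesssim g$. No other dependence on the data is hidden in this notation.

**2. Newton sequences.** Let $z^0>0$, $\tau_0>0$, $0<\nu<1$, and $a=(b-Qx^0-Rs^0)/\tau_0$. With a point $(z,\tau)$ we associate its weight $w=xs/\tau$ and its *time* $t=\log(\tau_0/\tau)$. The large neighborhood is

$$\mathscr V_\nu=\{(z,\tau):\ z>0,\ 0<\tau\le\tau_0,\ Qx+Rs=b-\tau a,\ \nu e\le w\le\nu^{-1}e\}.$$

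The small neighborhood $\mathscr N_\alpha$ is obtained by replacing the last condition with $\|w-e\|\le\alpha$.

A *Newton sequence* is a finite or infinite sequence $(z^k,\tau_k)\in\mathscr V_\nu$, $k=0,1,\dots$, each step of which satisfies

$$s\Delta x+x\Delta s=\theta(\gamma\tau e-xs),\qquad \tau^+=(1-\theta+\theta\gamma)\tau \tag{2.1}$$

for some $\theta\in(0,1]$ and $\gamma\in[0,1]$. These are the runs of the generic algorithm GIPFA of Bonnans and Potra with steplengths at most one. Requiring $\tau>0$ loses nothing. A step that lands on a solution with $\tau^+=0$ has $\theta=1$, $\gamma=0$ and $\Delta x\Delta s=0$, so it can be replaced by infinitely many steps with $\theta=1/2$, $\gamma=0$ along the same segment.

We put

$$\rho=\theta\gamma,\qquad \beta=\theta(1-\gamma)=1-\tau^+/\tau,$$

and call a step *admissible* if

$$\rho\,\max\{3/4,\ 3\|w-e\|\}\le\min_i w_i. \tag{2.2}$$

Every step from a point of $\mathscr N_{1/4}$ is admissible. So is every step with $\theta\gamma\le\nu^2/(3\sqrt n)$.

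For a feasible starting point we have $z^0-z^*\in W$, which gives $\zeta\le1/\nu$. For an infeasible starting point with $z^0\ge z^*$ we have $\zeta\le2/\nu$. In both cases $M$ is bounded by a polynomial in $n$ and $1/\nu$.

The first lemma uses the argument of Theorem 2.1 of Bonnans and Potra.

LEMMA 2.1. *If $(z,\tau)$ and $(\tilde z,\tilde\tau)$ belong to $\mathscr V_\nu$ and $\tilde\tau\le\tau$, then*

$$z^*\lesssim z,\qquad (\tilde\tau/\tau)\,z\lesssim\tilde z\lesssim z.$$

PROOF. Let $\lambda=\tau/\tau_0$ and $y=\lambda z^0+(1-\lambda)z^*$. Since $z-y\in W$,

$$2\langle z,y\rangle\le\langle z,z\rangle+\lambda^2\langle z^0,z^0\rangle+2\lambda(1-\lambda)\langle z^0,z^*\rangle\lesssim\tau.$$

As $z_{j'}\ge\nu\tau/z_j$, we obtain $y\lesssim z$. In the same way $\langle z^0,z^*\rangle=\zeta n\tau_0$ gives $z^*\lesssim z^0$. Hence $z^*\lesssim y\lesssim z$, and consequently $\langle z,z^*\rangle\lesssim\tau$.

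We may now repeat the first step with $(z,\tau)$ in place of $(z^0,\tau_0)$ and $(\tilde z,\tilde\tau)$ in place of $(z,\tau)$. This yields $(\tilde\tau/\tau)z\lesssim\tilde z$. Finally, $\tilde z_j\approx\tilde\tau/\tilde z_{j'}\lesssim\tau/z_{j'}\approx z_j$. □

The centering direction $d^c=(u^c,v^c)$ and the affine scaling direction $d^a=(u^a,v^a)$ are defined by

$$su^c+xv^c=\tau e-xs,\quad d^c\in W;\qquad su^a+xv^a=-xs,\quad Qu^a+Rv^a=\tau a.$$

LEMMA 2.2. *Let $(z,\tau)\in\mathscr V_\nu$. If $(u,v)\in W$ and $su+xv=\tau f$, then*

$$\sum_i w_i\left(\frac{u_i^2}{x_i^2}+\frac{v_i^2}{s_i^2}\right)\le\sum_i\frac{f_i^2}{w_i}. \tag{2.3}$$

*Consequently the Newton system is nonsingular, a step (2.1) equals $\rho d^c+\beta d^a$, and*

$$\|d^c/z\|\lesssim\|w-e\|,\qquad\|d^a/z\|\lesssim1.$$

PROOF. Square the equation $\sqrt w\,(u/x+v/s)=f/\sqrt w$, sum its components, and use $u^Tv\ge0$. This gives (2.3) and the bound for $d^c$. The vector $d^a-(z^*-z)$ lies in $W$, and the corresponding $f=w-(sx^*+xs^*)/\tau$ is $O^*(1)$ by Lemma 2.1. This gives the bound for $d^a$. □

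A unit of time may contain any number of steps. The next lemma bounds their total relative size

$$\ell_k=\beta_k+\|(z^{k+1}-z^k)/z^k\|.$$

LEMMA 2.3. *For a Newton sequence with admissible steps and any $t\ge0$,*

$$\sum_{k:\ t\le t_k\le t+1}\ell_k\lesssim1.$$

PROOF. The indices in the sum are consecutive and $\beta_k\le\min\{1,t_{k+1}-t_k\}$, so the $\beta_k$ add up to at most 2. From (2.1),

$$(1-\beta)(w^+-e)=(1-\beta-\rho)(w-e)+\Delta x\Delta s/\tau,$$

where $1-\beta-\rho=1-\theta\ge0$. Put $\omega=\|w-e\|_1\lesssim1$. Condition (2.2) gives $\rho|1-w_i|/w_i\le1/3$. Hence, by Lemma 2.2,

$$\frac{\|\Delta x\Delta s\|_1}{\tau}\le\frac{\rho^2}{2}\sum_i\frac{(1-w_i)^2}{w_i}+O^*(\beta)\le\frac{\rho\omega}{6}+O^*(\beta).$$

It follows that $\omega^+\le\omega-\frac56\rho\omega+O^*(\beta)$. Summing over the indices in question we get $\sum\rho_k\omega_k\lesssim1$. Since $\ell_k\lesssim\beta_k+\rho_k\omega_k$, the lemma follows. □

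**3. A decomposition of the infeasible central path.** A monotone HLCP that has a positive feasible point has, for each $\tau>0$, exactly one positive feasible point with $xs=\tau e$ (Kojima, Megiddo, Noma and Yoshise 1991; see Monteiro and Tsuchiya 1996 for the horizontal form). For $0<\tau\le\tau_0$ this applies to the right-hand side $b-\tau a$, for which the vector $y$ in the proof of Lemma 2.1 is positive and feasible. We denote the resulting point by $z(t)$, where $\tau=\tau_0\exp(-t)$.

By the implicit function theorem $z(t)$ is analytic, and its derivative $\dot z(t)$ is the direction $d^a$ at $z(t)$. Define

$$p(t)=-\dot z(t)/z(t),\qquad\|y\|_t=\|y/z(t)\|.$$

Then $p_j+p_{j'}=1$, $\|p\|\lesssim1$, and

$$|\langle y,\tilde y\rangle|\le\tau\|y\|_t\|\tilde y\|_t. \tag{3.1}$$

For $B\subset\{1,\dots,2n\}$ with complement $\bar B$, we write $y_B$ for the vector obtained from $y$ by setting the components outside $B$ to zero. The space of such vectors is $\mathbb R^B$.

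Let $\eta=1/(4n+4)$. We call an interval $I\subset[0,\infty)$ *regular* if there are a set $B$ and a number $\bar p\in[1/4,\,1/2-\eta]$ with the following two properties. First, throughout $I$,

$$p_j\le\bar p\quad(j\in B),\qquad p_j\ge\bar p+\eta\quad(j\notin B). \tag{3.2}$$

Second, the quadratic form $q_t(y)=\|y_B\|_t^2-\|y_{\bar B}\|_t^2$ on $W$ has the same number of positive eigenvalues for all $t\in I$.

Note that (3.2) implies $j'\notin B$ whenever $j\in B$. It also implies that, if $h\ge0$ and $t,t+h\in I$, then

$$\|y_B\|_{t+h}\le\exp(\bar ph)\|y_B\|_t,\qquad\|y_{\bar B}\|_{t+h}\ge\exp((\bar p+\eta)h)\|y_{\bar B}\|_t. \tag{3.3}$$

LEMMA 3.1. *The half-line $[0,\infty)$ is a disjoint union of $O^*(2^n)$ regular intervals.*

PROOF. Let $c_i=1/4+i\eta$ for $i=0,\dots,n+1$. We claim that each function $p_j-c_i$ either vanishes identically or has at most $(n+1)2^n$ zeros.

The path lies in the affine space $\{(z,\tau):Qx+Rs+\tau a=b\}$ of dimension $n+1$, where it satisfies the $n$ quadratic equations $xs=\tau e$. The vector $\dot z$ solves the Newton system with right-hand side $(-\tau e,\tau a)$. By Cramer's rule $\dot z_j=N_j/J$, where the determinant $J$ has degree at most $n$ and $N_j$ has degree at most $n+1$ in $(z,\tau)$. Thus $p_j=c_i$ is equivalent to the equation $N_j+c_iz_jJ=0$, of degree at most $n+1$.

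Since $J\ne0$ on the path, the complex solutions of the quadratic equations near a point of the path form a holomorphic curve parameterized by $\tau$. If $p_j-c_i$ is not identically zero, each of its zeros therefore gives an isolated complex solution of the $n+1$ equations. By Bézout's theorem the number of isolated solutions is at most the product of the degrees (Fulton 1998, §12.3). This proves the claim.

Cut $[0,\infty)$ at all these isolated zeros. Inside a resulting interval, the sign of each $p_j-c_i$ is constant. At most $n$ of the $p_j$ are smaller than $1/2$, so one of the $n+1$ open cells $(c_i,c_{i+1})$ contains none of them. With $\bar p=c_i$ we obtain (3.2), which extends to the endpoints by continuity.

On such an interval, (3.3) shows that $q_{t+h}(y)>0$ implies $q_t(y)>0$. The number of positive eigenvalues is thus nonincreasing in $t$, and the interval splits into at most $n+1$ regular ones. □

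For the rest of this section, $[\underline t,\overline t]$ is a compact regular interval and

$$\delta=\delta(t)=\exp\left(-\tfrac\eta2\min\{t-\underline t,\ \overline t-t\}\right).$$

LEMMA 3.2. *There is a subspace $L\subset\mathbb R^B$ such that, for all $t\in[\underline t,\overline t]$ with $\delta^2\le1/2$ and all $y\in W$,*

$$\min_{l\in L}\|y_B-l\|_t\le3\delta^2\|y\|_t, \tag{3.4}$$

$$|\langle l,y\rangle|\le3\delta\tau\|l\|_t\|y\|_t\qquad(l\in L). \tag{3.5}$$

PROOF. By regularity there are subspaces $W_1,W_2\subset W$, with dimensions adding up to $n$, such that $q_{\overline t}$ is positive definite on $W_1$ and $q_{\underline t}\le0$ on $W_2$. From (3.3),

$$\|y_{\bar B}\|_t\le\delta^2\|y_B\|_t\quad(y\in W_1),\qquad\|y_B\|_t\le\delta^2\|y_{\bar B}\|_t\quad(y\in W_2).$$

Hence $W=W_1\oplus W_2$. Let $L=\{y_B:y\in W_1\}$. If $y=y^1+y^2$ with $y^i\in W_i$, then

$$\sqrt2\,\|y\|_t\ge\|y_B\|_t+\|y_{\bar B}\|_t\ge(1-\delta^2)\left(\|y^1_B\|_t+\|y^2_{\bar B}\|_t\right).$$

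Therefore $\|y_B-y^1_B\|_t\le\delta^2\|y^2_{\bar B}\|_t\le3\delta^2\|y\|_t$, which is (3.4).

Now let $l=\tilde y_B$ with $\tilde y\in W_1$. Since $B$ contains no complementary pair, $\langle l,l\rangle=0$, and (3.1) gives $\langle\tilde y,\tilde y\rangle\le3\delta^2\tau\|l\|_t^2$. The Cauchy–Schwarz inequality for the semidefinite form on $W$ yields $|\langle\tilde y,y\rangle|\le\sqrt3\,\delta\tau\|l\|_t\|y\|_t$. Also $|\langle\tilde y-l,y\rangle|\le\delta^2\tau\|l\|_t\|y\|_t$ by (3.1). Adding these two bounds proves (3.5). □

LEMMA 3.3. *For $t\in[\underline t,\overline t]$ with $\delta^2\le1/2$,*

(i) $\|z^*_{\bar B}\|_t\lesssim\delta^2$;

(ii) $\min_{l\in L}\|(z^*-z(t))_B-l\|_t\lesssim\delta^2$;

(iii) $\|p_B(t)\|\lesssim\delta$.

PROOF. For $j\notin B$, Lemma 2.1 and (3.2) give $z_j^*\lesssim z_j(\overline t)\le\delta^2z_j(t)$. This is (i).

Put $\lambda=\exp(\underline t-t)\le\delta^2$ and

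$$y=z^*-z(t)+\lambda(z(\underline t)-z^*).$$

Then $y\in W$, and $\|y\|_t\lesssim1$ by Lemma 2.1. For $j\in B$ we have $\lambda z_j(\underline t)\le\delta^2z_j(t)$ by (3.2), and $\lambda z_j^*\lesssim\delta^2z_j(t)$. Thus (ii) follows from (3.4).

For (iii), take instead $y=\dot z(t)-(z^*-z(t))$. Again $y\in W$ and $\|y\|_t\lesssim1$. By (3.4) and (ii) there is $l\in L$ with $\|\dot z_B-l\|_t\lesssim\delta^2$. Using (i) as well, we find for $j\in B$ that

$$\frac{l_j}{z_j(t)}=-p_j+O^*(\delta^2),\qquad\frac{y_{j'}}{z_{j'}(t)}=1-p_{j'}+O^*(\delta^2)=p_j+O^*(\delta^2).$$

Hence $\langle l,y\rangle/\tau=-\|p_B\|^2+O^*(\delta^2)$. Comparison with (3.5) gives $\|p_B\|^2\lesssim\delta\|p_B\|+\delta^2$, and (iii) follows. □

The integral of $\delta$ over $[\underline t+K,\overline t-K]$ is at most $(4/\eta)\exp(-\eta K/2)$. By (iii) we can therefore choose $K\lesssim1$ so that on this interval $\delta^2\le1/2$ and $\int\|p_B\|\,dt\le1$. We call

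$$I^\circ=[\underline t+K,\ \overline t-K]$$

the *core* of $[\underline t,\overline t]$. It may be empty. On the core, each $z_j(t)$ with $j\in B$ is constant up to a factor 3.

**4. An upper bound for the length.** Consider a compact regular interval whose core and whose set $B$ are nonempty. Dividing a variable by a positive constant, and multiplying its complementary variable by the same constant, preserves monotonicity, Newton sequences, $\zeta$ and $\Lambda$. We may thus assume that at one time in $I^\circ$ we have $z_j(t)=1$ for all $j\in B$.

For $(z,\tau)\in\mathscr V_\nu$ with time in $I^\circ$, define $\xi,\sigma\in\mathbb R^B$ by

$$\xi_j=z_j,\qquad\sigma_j=z_{j'}/\tau\qquad(j\in B).$$

Operations on these vectors refer only to the components in $B$. By Lemma 2.1, $\xi\approx e$ and $\sigma\approx e$. The product $\xi\sigma$ is a subvector of $w$. For a Newton step with both times in $I^\circ$, equation (2.1) gives

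$$\sigma\Delta\xi+(1-\beta)\xi\Delta\sigma=\rho(e-\xi\sigma). \tag{4.1}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^B$ onto $L$. The *drift* between two points is

$$\chi=\|\Delta\xi-\Pi\Delta\xi\|+\|\Pi\Delta\sigma\|.$$

It measures the displacement of the affine spaces $\xi+L$ and $\sigma+L^\perp$. In the next two lemmas we consider a finite Newton sequence with admissible steps. The sums extend over the steps with $t_k,t_{k+1}\in I^\circ$, which are consecutive.

LEMMA 4.1. $\sum\chi_k\lesssim1$.

PROOF. First take any two points $(z,\tau)$ and $(z^+,\tau^+)$ of $\mathscr V_\nu$ with times $t\le t^+\le t+1$ in $I^\circ$. Put $\beta=1-\tau^+/\tau$ and $\ell=\beta+\|\Delta z/z\|$. We claim that

$$\chi\lesssim\delta(t)\,\ell. \tag{4.2}$$

The vector $y=\Delta z-\beta(z^*-z)$ belongs to $W$ and satisfies $\|y\|_t\lesssim\ell$. We have

$$\Delta\xi=y_B+\beta(z^*-z(t))_B+\beta(z(t)-z)_B,$$

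where $z(t)-z\in W$ and $\|z(t)-z\|_t\lesssim1$. By (3.4) and Lemma 3.3(ii), $\|\Delta\xi-\Pi\Delta\xi\|\lesssim\delta^2\ell$.

Next, $y_{j'}=\tau^+\Delta\sigma_j-\beta z^*_{j'}$ for $j\in B$. For $l\in L$, relations (3.5), (3.1) and Lemma 3.3(i) therefore give

$$\tau^+|l^T\Delta\sigma|=|\langle l,y\rangle+\beta\langle l,z^*_{\bar B}\rangle|\lesssim\tau\delta\ell\|l\|.$$

Since $\tau\le3\tau^+$, this proves (4.2).

By (4.2) and Lemma 2.3, the steps with $t_{k+1}-t_k\le1$ that start in a given unit interval contribute $O^*(\max\delta)$, the maximum being taken over that interval. These maxima decrease geometrically away from the two ends of $I^\circ$, and their sum is $O^*(1)$.

If $t_{k+1}-t_k>1$, insert points of the central path between the two iterates so that consecutive times differ by an amount in $[1/2,1]$. Each link has $\ell\lesssim1$ by Lemma 2.1. From (4.2) and the triangle inequality, $\chi_k\lesssim\int_{t_k}^{t_{k+1}}\delta\,dt$. These integrals add up to at most $4/\eta$. □

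LEMMA 4.2. $\sum\|\xi^{k+1}-\xi^k\|\lesssim1$.

PROOF. For each iterate let $\hat\xi$ be the minimizer of the shifted barrier $\sigma^Ty-\sum_j\log y_j$ over the positive vectors $y\in\xi+L$. It exists because $\sigma>0$, and it satisfies

$$\hat\xi-\xi\in L,\qquad\hat\xi^{-1}-\sigma\in L^\perp. \tag{4.3}$$

Orthogonality gives $\sigma^T\hat\xi+\xi^T\hat\xi^{-1}=|B|+\xi^T\sigma$, so that $\hat\xi\approx e$. For two consecutive iterates, we split an inner product along $L$ and $L^\perp$ and use (4.3) to obtain

$$\|\Delta\hat\xi\|^2\lesssim-(\Delta\hat\xi)^T\Delta(\hat\xi^{-1})=-(\Delta\xi-\Pi\Delta\xi)^T\Delta(\hat\xi^{-1})-(\Delta\hat\xi)^T\Pi\Delta\sigma\lesssim\chi\|\Delta\hat\xi\|.$$

Thus

$$\|\Delta\hat\xi\|\lesssim\chi. \tag{4.4}$$

Let $l\in L$ be the unique solution of $\Pi(\sigma l/\xi)=\Pi(\xi^{-1}-\sigma)$. Dividing (4.1) by $\xi$ and projecting, we get

$$\Pi\big(\sigma(\Delta\xi-\rho l)/\xi\big)=-(1-\beta)\Pi\Delta\sigma.$$

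The inner product of this equation with $\Pi\Delta\xi-\rho l$ shows that $\|\Pi\Delta\xi-\rho l\|\lesssim\chi$, because $\sigma/\xi\approx e$. Hence

$$\|\Delta\xi-\rho l\|\lesssim\chi. \tag{4.5}$$

Moreover, by (4.3),

$$\|\xi-\hat\xi\|^2\lesssim(\xi-\hat\xi)^T(\hat\xi^{-1}-\xi^{-1})=-(\xi-\hat\xi)^T(\sigma l/\xi),$$

so that $\|\xi-\hat\xi\|\lesssim\|l\|$.

We measure the distance to the center by

$$G(\xi,\hat\xi)=\Big(\sum_{j\in B}\varphi(\xi_j/\hat\xi_j)\Big)^{1/2},\qquad\varphi(r)=r-1-\log r.$$

On any range $r\approx1$ we have $\varphi(r)\approx(r-1)^2$, and the function $\operatorname{sign}(r-1)\sqrt{\varphi(r)}$ has derivative $O^*(1)$. For arguments $\approx e$ it follows that $G\approx\|\xi-\hat\xi\|$, and that $G$ has Lipschitz constant $O^*(1)$.

Put $h=l/\xi$ and $\mu=\min_j\xi_j\sigma_j$. The definition of $l$ gives

$$h^T(e-\xi\sigma)=\sum_j\xi_j\sigma_jh_j^2\ge\mu\|h\|^2.$$

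Together with (2.2) this implies $\rho\|h\|\le1/3$. Condition (2.2) also gives $\rho\le4\mu/3$. Using $l^T\hat\xi^{-1}=l^T\sigma$ and the inequality $-\log(1+r)\le-r+\frac23r^2$ for $|r|\le1/3$, we find

$$G(\xi+\rho l,\hat\xi)^2-G(\xi,\hat\xi)^2\le-\rho h^T(e-\xi\sigma)+\tfrac23\rho^2\|h\|^2\le-\tfrac19\rho\mu\|h\|^2.$$

Since $G(\xi,\hat\xi)\lesssim\|l\|\approx\|h\|$, it follows that

$$\rho\|l\|\lesssim G(\xi,\hat\xi)-G(\xi+\rho l,\hat\xi).$$

By (4.4) and (4.5), $G(\xi+\rho l,\hat\xi)=G(\xi^+,\hat\xi^+)+O^*(\chi)$. The right-hand sides therefore telescope up to the drift, and $\sum\rho_k\|l^k\|\lesssim1+\sum\chi_k$. The result follows from (4.5) and Lemma 4.1. □

THEOREM 4.3. *Suppose that the monotone problem (1.1) has a solution. Then every Newton sequence in $\mathscr V_\nu$ with admissible steps satisfies*

$$\Lambda\le\left(\frac{2n(1+\zeta)}{\nu}\right)^c\min\Big\{2^n,\ 1+\sup_k\log\frac{\tau_0}{\tau_k}\Big\},$$

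*where $c$ is an absolute constant.*

PROOF. It suffices to consider finite sequences. Since $z^k\lesssim z^0$, step $k$ contributes $O^*(\ell_k)$ to $\Lambda$. Lemma 2.3 then gives the second bound in the minimum.

For the first bound, by Lemma 3.1 it is enough to show that the steps starting in one regular interval contribute $O^*(1)$. Let $\underline t$ and $\overline t$ be the smallest and the largest $t_k$ in that interval, and let $I^\circ$ be the core of $[\underline t,\overline t]$.

The steps starting outside $I^\circ$ start in two intervals of length $K\lesssim1$, and at most one step starts in $I^\circ$ and ends outside it. By Lemma 2.3 all these contribute $O^*(1)$.

For the remaining steps and $j\notin B$, Lemma 2.1 and (3.2) give

$$|z_j^{k+1}-z_j^k|/z_j^0\lesssim\ell_k\exp(-(t_k-\underline t)/4).$$

The sum of these terms is $O^*(1)$ by Lemma 2.3. For $j\in B$ our normalization gives $1\lesssim z_j^0$, so Lemma 4.2 bounds the contribution of these components. □

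COROLLARY 4.4. *Suppose that (1.1) has a solution, and consider an infinite Newton sequence. If $(z^k,\tau_k)\in\mathscr N_{1/4}$ for all large $k$, or if $\theta_k\gamma_k\to0$, then $\{z^k\}$ has finite length and converges. If in addition $\tau_k\to0$, the limit is a solution whose support contains that of every other solution.*

PROOF. From some iterate on, all steps are admissible. Apply Theorem 4.3 with that iterate as starting point. The last statement follows from the relation $z^*\lesssim z^k$, since the solution $z^*$ was arbitrary. □

**5. A problem on which every Newton sequence is long.** The example has three parts. A chain of $m=n-3$ complementary pairs makes $x_{n-2}^2/\tau$ alternate between very large and very small values. Two further pairs convert this into an oscillation of the ratio $s_{n-1}/x_{n-1}$ between 0 and 1. The Newton equations then force the last variable $x_n$ to move. Steps are not assumed to be admissible in this section.

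Let $n\ge6$ and $0<\nu<1$, and put

$$E=n\log4+6\log(n/\nu),\qquad g=\lceil\exp(5E/2)\rceil,\qquad T=2\log g,\qquad g_j=g^{2^{m-j}}.$$

Then $5E\le T\le6E$. Define linear forms $X_j,S_j$ in $(x,s)$ by

$$X_{m+1}=x_{n-2},\qquad S_{m+1}=s_{n-2}+s_{n-1},$$

$$X_j=x_j+S_{j+1}/g_j,\qquad S_j=s_j+S_{j+1}/g_j\qquad(j=m,\dots,1).$$

The system $Qx+Rs=b$ consists of the $n$ equations

$$x_j+s_j=g_jX_{j+1}-S_{j+1}/g_j\qquad(j=1,\dots,m), \tag{5.1}$$

$$x_{n-1}=x_{n-2}+s_{n-1},\qquad s_n=S_1, \tag{5.2}$$

$$x_n+X_1=1. \tag{5.3}$$

LEMMA 5.1. *This HLCP is monotone, has a positive feasible point, and has a strictly complementary solution. Every solution of (5.1)–(5.3) satisfies*

$$x^Ts=s_n+s_{n-1}^2. \tag{5.4}$$

PROOF. Equations (5.1) and (5.2) imply

$$X_jS_j=x_js_j+X_{j+1}S_{j+1},\qquad X_{m+1}S_{m+1}=x_{n-2}s_{n-2}+x_{n-1}s_{n-1}-s_{n-1}^2. \tag{5.5}$$

Hence $x^Ts=(x_n+X_1)s_n+s_{n-1}^2$. This gives (5.4). It also gives (1.2), because $x_n+X_1=0$ in the homogeneous system.

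Set $s_1=\dots=s_{n-1}=\epsilon$ and $x_{n-2}=1$, and determine $x_{n-1},x_m,\dots,x_1,s_n$ from (5.1) and (5.2). Multiply these variables by $1/(2X_1)$ and put $x_n=1/2$. For $\epsilon=0$ we obtain a solution with $x>0$ and $s=0$. For small $\epsilon>0$ we obtain a positive feasible point. □

From now on $\tau_0=1$ and the starting point is feasible, so that $a=0$ and $t=\log(1/\tau)$. On $\mathscr V_\nu$ all the forms $X_j,S_j$ are positive and $s_{n-1}<x_{n-1}$. From (5.4) and (5.5),

$$\nu\tau\le X_{m+1}S_{m+1}\le\dots\le X_1S_1\le\frac{n\tau}\nu,\qquad(n-1)\nu\tau\le s_n\le\frac{n\tau}\nu, \tag{5.6}$$

and therefore

$$\frac{\nu^2}{n}\le x_n\le\frac1{\nu^2(n-1)}. \tag{5.7}$$

Let $f_j(h)=|h|-2^{m-j}T$ and $F=f_m\circ\dots\circ f_1$. The function $F$ is 1-Lipschitz. By induction, the graph of $f_j\circ\dots\circ f_1$ over $[0,2^mT]$ consists of $2^{j-1}$ segments of slope $\pm1$, each joining the levels $\pm2^{m-j}T$. In particular

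$$F(2iT)=(-1)^iT\qquad(0\le i\le2^{m-1}),$$

and $F$ is affine between these points.

LEMMA 5.2. *On $\mathscr V_\nu$ the quantity $H=\log(x_{n-2}^2/\tau)$ satisfies $|H-F(t)|\le E$.*

PROOF. Let $h_j=\log(X_j/S_j)$. Since $h_1=\log(X_1S_1/s_n^2)$, (5.6) gives $|h_1-t|\le\log(n^2/\nu^3)$.

By (5.1), $g_jX_{j+1}$ lies between $\max\{X_j,S_j\}$ and twice that number. The square of this maximum is $X_jS_j\exp|h_j|$, and $2\log g_j=2^{m-j}T$. Hence

$$0\le h_{j+1}-f_j(h_j)\le\log4+\log\frac{X_jS_j}{X_{j+1}S_{j+1}}.$$

These errors add up to at most $m\log4+\log(n/\nu^2)$, and each $f_j$ is 1-Lipschitz. Finally, $|H-h_{m+1}|\le\log(n/\nu)$ by (5.6). The total error is at most $m\log4+\log(n^4/\nu^6)\le E$. □

Put

$$r=s_{n-1}/x_{n-1}\in(0,1),\qquad\hat r=n-1/x_n.$$

By (5.4), $r=\hat r$ on the central path. We first show that a Newton sequence cannot skip the oscillations of $r$. Equation (2.1) can be written as

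$$\frac{x_i^+}{x_i}+\frac{s_i^+}{s_i}=2-\theta+\frac\rho{w_i}\in\Big[1,\frac2\nu\Big]. \tag{5.8}$$

LEMMA 5.3. *Let $0\le i<2^{m-1}$. A Newton sequence that reaches a time $t\ge2iT$ contains an iterate, with index $k_i$, such that $|t_{k_i}-2iT|\le2E$. At this iterate $r\le\nu^5/48$ if $i$ is even, and $1-r\le\nu^5/48$ if $i$ is odd.*

PROOF. By (5.8), in every step $x_{n-2}^+\ge x_{n-2}/2$ or $s_{n-2}^+\ge s_{n-2}/2$. In the first case $\Delta H\ge\Delta t-\log4$. In the second case, writing $H=\log(w_{n-2}^2\tau/s_{n-2}^2)$, we get $\Delta H\le-\Delta t+\log(4/\nu^4)$. In both cases $|\Delta H|\ge\Delta t-E$, and Lemma 5.2 gives

$$|F(t^+)-F(t)|\ge\Delta t-3E.$$

For $i=0$ take $k_0=0$. For $i\ge1$ consider the step with $t<2iT\le t^+$, and let $d=\min\{2iT-t,\ t^+-2iT,\ T\}$. Since $F(2iT-d)=F(2iT+d)$, we have $|F(t^+)-F(t)|\le\Delta t-2d$. Thus $d\le3E/2<T$, and one end of the step is within $2E$ of $2iT$.

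At that iterate $(-1)^iH\ge T-3E\ge2E$. By (5.2),

$$\exp H=w_{n-1}(1-r)^2/r.$$

It follows that $r$ for even $i$, and $1-r$ for odd $i$, is at most $\exp(-E)/\nu\le\nu^5/48$. □

Since $T\ge5E$, the indices $k_i$ are strictly increasing. Away from the central path, the neighborhood conditions do not force $\hat r$ to equal $r$. The link between them is the following exact identity.

LEMMA 5.4. *Put $\Gamma_i=w_ix_i^+/x_i$. Every step of a Newton sequence satisfies*

$$\Gamma_{n-1}\,\Delta r=\rho(\hat r-r)+\Gamma_n\,\Delta\hat r, \tag{5.9}$$

$$\Gamma_{n-1}\ge\frac{(\nu+\rho)\,r}{r+r^+},\qquad0<\Gamma_n\le\frac2{\nu^2}. \tag{5.10}$$

PROOF. Sum the components of the Newton equation in (2.1). The left-hand side is the derivative of $x^Ts$ in the direction $\Delta z$, which can be computed from (5.4). We get

$$(\Delta s_n+\theta s_n)+s_{n-1}^2\Big(2\frac{\Delta s_{n-1}}{s_{n-1}}+\theta\Big)=n\rho\tau. \tag{5.11}$$

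By component $n$ of (2.1), the first term is

$$\frac{\rho\tau-s_n\Delta x_n}{x_n}=\tau\Big(\frac\rho{x_n}-\Gamma_n\Delta\hat r\Big).$$

By component $n-1$ and the relation $s_{n-1}^2=rw_{n-1}\tau$, the second term is

$$rw_{n-1}\tau\Big(\frac{s_{n-1}^+}{s_{n-1}}-\frac{x_{n-1}^+}{x_{n-1}}+\frac\rho{w_{n-1}}\Big)=\tau(\Gamma_{n-1}\Delta r+\rho r).$$

Substitution in (5.11) gives (5.9). By (5.8), $\Gamma_{n-1}(1+r^+/r)=(2-\theta)w_{n-1}+\rho\ge\nu+\rho$, and $\Gamma_n\le2/\nu^2$. □

Thus, as long as $x_n$ stands still, $r$ can move only in the direction of $\hat r$. It may overshoot, and the next proof bounds by how much.

LEMMA 5.5. *If $i$ is even and $k_{i+2}$ is defined, then*

$$\sum_{k_i\le k<k_{i+2}}|\hat r_{k+1}-\hat r_k|\ge\nu^8/96.$$

PROOF. We may assume that the sum is at most $1/3$. Then either $\hat r_k\ge1/3$ for all $k\in[k_i,k_{i+2}]$, or $\hat r_k\le2/3$ for all these $k$. Put $\epsilon=\Gamma_n|\Delta\hat r|$ for each step. By (5.10) it suffices to prove that $\sum\epsilon_k\ge\nu^6/48$.

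Suppose first that $\hat r\ge1/3$. Between $k_{i+1}$ and $k_{i+2}$, consider the last step that starts with $r>1/3$. It has $r^+<r$, and (5.9) and (5.10) give

$$(\nu+\rho)\Big(1-\frac{2r^+}r\Big)\le(\nu+\rho)\frac{r-r^+}{r+r^+}\le\rho+3\epsilon.$$

Since $\nu+\rho\le2$ and $r>1/3$, we get $r^+\ge\nu/12-\epsilon/4$. In each later step $r\le\hat r$. If such a step decreases $r$, then $\Gamma_{n-1}\ge\nu/2$, and by (5.9) the decrease is at most $2\epsilon/\nu$. Hence

$$\frac{\nu^5}{48}\ge r_{k_{i+2}}\ge\frac\nu{12}-\frac2\nu\sum\epsilon_k,$$

and $\sum\epsilon_k\ge\nu^2/32$.

Suppose now that $\hat r\le2/3$. Between $k_i$ and $k_{i+1}$, consider the last step that starts with $r<2/3$. It has $r^+>r$, so (5.8) gives $s_{n-1}^+\ge s_{n-1}/2$. Also $s_{n-2}^+\le2s_{n-2}/\nu$ by (5.8). Both points lie in $\mathscr V_\nu$, and therefore

$$\frac{x_{n-1}^+}{x_{n-1}}\le\frac2{\nu^2}\,\frac{\tau^+}\tau,\qquad\frac{x_{n-2}^+}{x_{n-2}}\ge\frac{\nu^3}2\,\frac{\tau^+}\tau.$$

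As $1-r=x_{n-2}/x_{n-1}$, we obtain $1-r^+\ge\nu^5(1-r)/4\ge\nu^5/12$. In each later step $r\ge2/3\ge\hat r$ and $\Gamma_{n-1}\ge\nu/3$, so $r$ increases by at most $3\epsilon/\nu$. Hence

$$\frac{\nu^5}{48}\ge1-r_{k_{i+1}}\ge\frac{\nu^5}{12}-\frac3\nu\sum\epsilon_k,$$

and $\sum\epsilon_k\ge\nu^6/48$. □

THEOREM 5.6. *Let $n\ge6$ and $0<\nu<1$. Consider any Newton sequence in $\mathscr V_\nu$ for problem (5.1)–(5.3), with a feasible starting point and $\tau_0=1$. If it reaches $\tau_k\le\exp(-4qT)$ for an integer $q$ with $1\le q<2^{n-5}$, then*

$$\Lambda\ge\sum_k\frac{|x_n^{k+1}-x_n^k|}{x_n^0}\ge\frac{\nu^{14}}{120}\,\frac qn.$$

*In particular, if $\tau_k\to0$, then $\Lambda\ge\nu^{14}2^n/(8000\,n)$.*

PROOF. Lemma 5.3 provides $k_0<k_1<\dots<k_{2q}$. By Lemma 5.5 the total variation of $\hat r$ is at least $q\nu^8/96$. By (5.7),

$$\frac{|\Delta x_n|}{x_n^0}=\frac{x_nx_n^+}{x_n^0}|\Delta\hat r|\ge\frac{\nu^6(n-1)}{n^2}|\Delta\hat r|\ge\frac{5\nu^6}{6n}|\Delta\hat r|.$$

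This proves the first statement. For the second take $q=2^{n-5}-1\ge2^{n-6}$. □

Since $T\le6E$, both terms of the minimum in Theorem 4.3 are optimal up to a polynomial in $n$ and $1/\nu$. The coefficients of the example have exponentially many digits, so there is no conflict with polynomial complexity bounds.

COROLLARY 5.7. *Fix $0<\alpha\le1/4$, and consider the largest step algorithm in $\mathscr N_\alpha$ (Algorithm 3.1 of Bonnans and Potra). The supremum of $\Lambda$ over all solvable monotone problems of size $n$, and all feasible starting points in $\mathscr N_\alpha$, is $2^{n+O(\log n)}$.*

PROOF. The algorithm produces Newton sequences in $\mathscr V_{3/4}$ with admissible steps, and $\zeta\le4/3$. Theorem 4.3 gives the upper bound. On solvable problems the algorithm drives $\tau_k$ to zero (Bonnans and Potra 1997, inequality (3.39)). The lower bound follows from Theorem 5.6 with $\nu=3/4$, starting at the central point with $\tau_0=1$. □

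Our last result shows that the shape of the neighborhood does not account for Theorem 5.6.

PROPOSITION 5.8. *Let $\nu\le1/2$. For problem (5.1)–(5.3) there is a continuous curve $(\tilde z(\tau),\tau)\in\mathscr V_\nu$, $0<\tau\le1$, that converges to a solution as $\tau\to0$ and for which $\tilde z(\tau)/\tilde z(1)$ has length at most $4n^2$.*

PROOF. Put $x_n=1/n$, $X_1=1-1/n$ and $s_n=S_1=n\tau$. Suppose that $j\le m$ and that $X_j,S_j>0$ have been defined with $X_jS_j=(n-j)\tau$. Let $\kappa=1-1/(n-j)$. The polynomial

$$(X_j-\lambda)(S_j-\lambda)-\tau=\lambda^2-(X_j+S_j)\lambda+\kappa X_jS_j$$

has roots $0<\lambda_-<\min\{X_j,S_j\}$ and $\lambda_+>\max\{X_j,S_j\}$. Set

$$x_j=X_j-\lambda_-,\qquad s_j=S_j-\lambda_-,\qquad X_{j+1}=\lambda_+/g_j,\qquad S_{j+1}=g_j\lambda_-.$$

Then (5.1) holds, $x_js_j=\tau$, and $X_{j+1}S_{j+1}=(n-j-1)\tau$. At the end of the recursion $X_{m+1}S_{m+1}=2\tau$, and we put

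$$x_{n-2}=X_{m+1},\qquad x_{n-1}=\tfrac12\Big(x_{n-2}+\sqrt{x_{n-2}^2+4\tau}\Big),$$

$$s_{n-1}=\tau/x_{n-1},\qquad s_{n-2}=S_{m+1}-s_{n-1}.$$

The resulting point is feasible. All its weights equal 1, except for $w_{n-2}=1+r\in(1,2)$. It therefore belongs to $\mathscr V_\nu$.

Regard the roots as functions of $X_j$ and $S_j$, with $\kappa$ fixed. Since $\lambda_-<\kappa S_j<\lambda_+$,

$$\frac{\partial\lambda_\pm}{\partial X_j}=\frac{\lambda_\pm-\kappa S_j}{2\lambda_\pm-X_j-S_j}>0,$$

and the same holds for the derivatives with respect to $S_j$. By induction, all $X_j$ and $S_j$ are nondecreasing in $\tau$, and hence so is $x_{n-1}$. So is $s_{n-1}$, because $1/s_{n-1}$ is an increasing function of $x_{n-2}/\tau=2/S_{m+1}$ and of $1/\tau$.

We also have $X_j\le nx_j$ and $S_j\le ns_j$ for $j\le m$, and $S_{m+1}\le2s_{n-2}$. Every coordinate is thus either nondecreasing in $\tau$, or a difference of two positive nondecreasing functions, each at most $n$ times that coordinate. Its total variation is at most $2n$ times its value at $\tau=1$. Adding over the $2n$ coordinates bounds the length by $4n^2$. In particular the curve has a limit, which is a solution. □

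Theorem 5.6 applies to every Newton sequence that starts at $(\tilde z(1),1)$. From this point a solution can be reached inside $\mathscr V_\nu$ along a curve of length at most $4n^2$, whereas every Newton sequence in $\mathscr V_\nu$ with $\tau_k\to0$ has length at least $\nu^{14}2^n/(8000\,n)$.
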